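\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{Sharp decay rates and exact constants for transmission wave/beam systems with a local Kelvin--Voigt damping of power type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a string and an Euler--Bernoulli beam joined by transmission conditions. One of them carries a Kelvin--Voigt damping on an interior interval $(\alpha,\beta)$, with a measurable coefficient comparable to $(x-\alpha)^{q_\alpha}(\beta-x)^{q_\beta}$, where $q_\alpha,q_\beta\ge0$. In the nondegenerate case Hassine proved $\|\e^{t\A}\A^{-1}\|=O(t^{-1})$ for both systems. When the beam is damped, we show that the exact order is $t^{-(4-q)/(3-q)}$, where $q=\min(q_\beta,2)$ and $\beta$ is the endpoint facing the string. When the string is damped and $q=\min(q_\alpha,q_\beta)$, the exact order is $t^{-(2-q)/(1-q)}$ if $q<1$, and the decay is exponential if $q\ge1$. If the coefficient is asymptotic to a multiple of the corresponding power at the relevant endpoints, we obtain in every polynomial case an asymptotic equivalent of $\|\e^{t\A}\A^{-1}\|$, including its constant. For the damped string this constant can depend on the arithmetic of the lengths.
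\end{abstract}

\section{Introduction and motivation}
Let $0<\alpha<\beta<l<L$. An elastic structure occupies the interval $(0,L)$. It consists of a string and a beam which meet at $x=l$, and the segment $(\alpha,\beta)$ is viscoelastic. If this segment belongs to the beam, the displacement $u(x,t)$ solves
\begin{equation}\label{beam}
\left\{\begin{array}{ll}
\ddot u+(u''+D\dot u'')''=0&\text{in }(0,l)\times(0,\infty),\\
\ddot u-u''=0&\text{in }(l,L)\times(0,\infty),\\
u(l^-)=u(l^+),\quad u'(l^-)=0,\quad u'''(l^-)+u'(l^+)=0&\text{for }t>0,\\
u(0)=u'(0)=u(L)=0&\text{for }t>0.
\end{array}\right.
\end{equation}
If it belongs to the string, the equations are
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
\ddot u-(u'+D\dot u')'=0&\text{in }(0,l)\times(0,\infty),\\
\ddot u+u''''=0&\text{in }(l,L)\times(0,\infty),\\
u(l^-)=u(l^+),\quad u'(l^+)=0,\quad u'(l^-)+u'''(l^+)=0&\text{for }t>0,\\
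u(0)=u(L)=u'(L)=0&\text{for }t>0.
\end{array}\right.
\end{equation}
Dots and primes stand for derivatives in $t$ and $x$. Throughout, $D$ is measurable and vanishes outside $(\alpha,\beta)$, and there are $q_\alpha,q_\beta\ge0$ and $c,C>0$ such that
\begin{equation}\label{H1}\tag{H1}
c\le\frac{D(x)}{(x-\alpha)^{q_\alpha}(\beta-x)^{q_\beta}}\le C\qquad(\alpha<x<\beta).
\end{equation}
To compute constants we also assume, at one or both endpoints $p\in\{\alpha,\beta\}$, that
\begin{equation}\label{H2}\tag{H2}
d_p=\lim_{x\to p,\ \alpha<x<\beta}\frac{D(x)}{|x-p|^{q_p}}\quad\text{exists}.
\end{equation}
Put $m=1$ on the string and $m=2$ on the beam. For both systems the energy and its rate of change are
\[
E(t)=\frac12\int_0^L\big(|\dot u|^2+|u^{(m)}|^2\big)\ud x,\qquad
\dot E(t)=-\int_\alpha^\beta D|\dot u^{(m)}|^2\ud x .
\]

These systems were studied by Hassine \cite{H} for $q_\alpha=q_\beta=0$, with $D$ continuous on $(\alpha,\beta)$ in the case of \eqref{wave}. He proved that $E(t)=O(t^{-2})$ for data in the domain of the generator, and that the decay is not exponential. Akil, Issa and Wehbe \cite{AIW} considered a piecewise constant fractional Kelvin--Voigt damping of order $s\in(0,1)$, with zero bending moment at the junction. They obtained the energy bounds $t^{-2/(3-s)}$ for a damped beam and $t^{-4/(2-s)}$ for a damped string. They also state the limiting bound $t^{-4}$ for the junction of \eqref{wave}, so we do not claim that upper bound as new. Frictional damping was treated by Li, Han and Xu \cite{LHX}.

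More is known for a single equation. With a discontinuous Kelvin--Voigt coefficient the beam is exponentially stable and the string is not \cite{LL}, and the optimal energy rate for the string is $t^{-4}$ \cite{Al,GNW}. For a string on $(-1,1)$ with coefficient $x_+^q$, Liu and Zhang \cite{LZ} proved exponential stability when $q\ge1$. When $q<1$, Han, Liu and Zhang \cite{HLZ} proved the bound $t^{-(2-q)/(1-q)}$ for the norm of the solution. Han, Yu and Zuazua \cite{HYZ} found optimal rates for a degenerate heat--wave system by means of Bessel functions. A single beam with degenerate damping is considered in \cite{H2}.

All these results give decay rates up to a multiplicative constant. We determine the optimal rates for \eqref{beam} and \eqref{wave} under \eqref{H1}, and the constant itself under \eqref{H2}. For instance, suppose that $q_\alpha=q_\beta=0$ and that $D$ has one-sided limits at $\alpha$ and $\beta$. Then the generators $\A_1$ of \eqref{beam} and $\A_2$ of \eqref{wave} satisfy
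\begin{align*}
\lim_{t\to\infty}t^{4/3}\|\e^{t\A_1}\A_1^{-1}\|&=\Big(\frac{16\cos(\pi/8)\,(L-l)}{3\e}\Big)^{4/3}D(\beta^-)^{1/3},\\
\lim_{t\to\infty}t^{2}\|\e^{t\A_2}\A_2^{-1}\|&=\frac{8}{\e^2}\max\big\{\alpha^2D(\alpha^+),\,L_\beta^2D(\beta^-)\big\}.
\end{align*}
In particular, the optimal energy rate for \eqref{beam} is then $t^{-8/3}$. The effective length $L_\beta$ equals $L-\beta$ when $\pi(l-\beta)/(L-l)^2$ is irrational, but it can be strictly smaller when this number is rational.

We work in the frequency domain, as in \cite{LL,H}. The theorem of Borichev and Tomilov \cite{BT} does not identify constants, so we prove a criterion for contraction semigroups that does. It requires the least dissipation of a quasimode, which we compute by rescaling the equations at the ends of the viscoelastic segment.

Section \ref{s2} states the results. Section \ref{s3} contains the criterion and the local analysis common to both systems. The upper bounds for \eqref{beam} and \eqref{wave} are proved in Sections \ref{s4} and \ref{s5}, and the matching lower bounds in Section \ref{s6}.

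\section{Preliminaries and main results}\label{s2}
For either system, let $V$ be the space of those $u\in H^1_0(0,L)$ whose restriction to the beam is in $H^2$ and has zero derivative at both ends of the beam. We equip $\mathcal H=V\times L^2(0,L)$ with the norm $\|(u,v)\|^2=\int_0^L(|u^{(m)}|^2+|v|^2)$. For $u,v\in V$ set
\[
N=u^{(m)}+Dv^{(m)},
\]
and denote by $S$ and $M$ the restrictions of $N$ to the string and to the beam. The generator is
\begin{gather*}
\A(u,v)=\big(v,(-1)^{m+1}N^{(m)}\big),\\
\mathcal D(\A)=\{(u,v)\in V\times V:\ S\in H^1,\ M\in H^2,\ S(l)+M'(l)=0\}.
\end{gather*}
We call it $\A_1$ for \eqref{beam} and $\A_2$ for \eqref{wave}. For $U=(u,v)\in\mathcal D(\A)$, integration by parts gives
\[
\Delta=\Delta(U):=-\re\langle\A U,U\rangle=\int_\alpha^\beta D|v^{(m)}|^2\ud x .
\]
If $(i\lambda-\A)U=F=(f,g)$ and $\varphi=f^{(m)}$, then
\begin{equation}\label{res}
(-1)^mN^{(m)}=g-i\lambda v,\qquad (1+i\lambda D)v^{(m)}=i\lambda N-\varphi,
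\end{equation}
and $u^{(m)}=(N+D\varphi)/(1+i\lambda D)$. The next statement is standard; compare \cite[Section 2]{H}.

\begin{pro}
Under \eqref{H1}, $\A_1$ and $\A_2$ generate contraction semigroups, and their resolvent sets contain $i\R$.
\end{pro}
\begin{proof}
For real $\lambda$, eliminating $v=i\lambda u-f$ gives a variational problem on $V$ with the form
$\int(1+i\lambda D)u^{(m)}\bar\phi^{(m)}-\lambda^2\int u\bar\phi$.
This is a compact perturbation of a coercive form, so it suffices to prove uniqueness. The case $\lambda=0$ is clear. If $\lambda\ne0$ and $F=0$, then $\Delta=0$. By \eqref{res}, $N=v=0$ on $(\alpha,\beta)$, hence on $(0,l)$ by uniqueness for ordinary differential equations. For \eqref{beam}, the string then has zero Cauchy data at $l$. For \eqref{wave}, the beam satisfies $v(l)=v'(l)=v'''(l)=0$. Thus $v$ is a multiple of $\cosh k(x-l)-\cos k(x-l)$ with $k=|\lambda|^{1/2}$, and $v(L)=0$ forces $v=0$. Finally, $\A$ is dissipative and boundedly invertible, so the Lumer--Phillips theorem applies.
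\end{proof}

We write $a\asymp b$ when $a/b$ lies between two positive constants. Our conclusions have two forms, each asserted for every integer $j\ge1$. The first gives the exact order:
\begin{equation}\label{order}
\|\e^{t\A}\A^{-j}\|\asymp t^{-j/\rho}\qquad(t\ge1).
\end{equation}
The second gives the exact constants:
\begin{equation}\label{exact}
\lim_{t\to\infty}t^{j/\rho}\|\e^{t\A}\A^{-j}\|=\Big(\frac{jK}{\e\rho}\Big)^{j/\rho},
\qquad
\limsup_{|\lambda|\to\infty}\frac{\|(i\lambda-\A)^{-1}\|}{|\lambda|^{\rho}}=K .
\end{equation}
Note that $\frac12\|\e^{t\A}\A^{-j}\|^2$ is the supremum of $E(t)$ over the initial data $U_0$ with $\|\A^jU_0\|\le1$. Set
\[
l_1=l-\beta,\qquad l_2=L-l,\qquad
\gamma_m(\mu)=\frac{\pi\mu^{2m\mu-1}}{2\cos(\pi\mu/2)\,\Gamma(m\mu)^2}.
\]
One borderline case involves a reflection coefficient. For $d>0$, let $r(d)$ be the number $r$ for which the problem
\begin{equation}\label{scat}
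\begin{gathered}
w''''=\frac{w}{1+id\xi_+^2}\ \text{ on }\R,\qquad \int_1^\infty\frac{|w|^2}{\xi^2}\ud\xi<\infty,\\
w=\e^{-i\xi}+r\e^{i\xi}+r'\e^{\xi}\quad\text{for }\xi\le0
\end{gathered}
\end{equation}
has a solution for some $r'$. The proof of Lemma \ref{refl} shows that $r(d)$ exists, is unique, and satisfies $|r(d)|<1$.

The first result concerns the damped beam.

\begin{thm}\label{T1}
Assume \eqref{H1}, and put $\mu=1/(4-\min(q_\beta,2))$ and $\rho=1-\mu$. Then $\A_1$ satisfies \eqref{order}; in particular $\e^{t\A_1}$ is not exponentially stable. If \eqref{H2} holds at $\beta$, then $\A_1$ satisfies \eqref{exact} with
\[
K=2l_2\times\begin{cases}
d_\beta^{\,\mu}/\gamma_2(\mu)&\text{if }0\le q_\beta<2,\\[2pt]
(1+|r(d_\beta)|)/(1-|r(d_\beta)|)&\text{if }q_\beta=2,\\[2pt]
1&\text{if }q_\beta>2.
\end{cases}
\]
\end{thm}

For \eqref{wave}, the frequencies of the undamped beam enter the answer. Put $k_n=(n-\frac14)\pi/l_2$, and define $\vartheta_n\in(-\frac\pi2,\frac\pi2]$ by
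\[
\vartheta_n\equiv\frac\pi2-l_1k_n^2\pmod\pi .
\]
The function $\Theta(s)=\arctan s+l_1s/l_2$ is an odd increasing bijection of $\R$. Let
\[
s_*=\Theta^{-1}\Big(\liminf_{n\to\infty}|\vartheta_n|\Big),\qquad
L_\alpha=\alpha,\qquad L_\beta=l_1+\frac{l_2}{1+s_*^2}.
\]

\begin{thm}\label{T2}
Assume \eqref{H1}, and put $q=\min(q_\alpha,q_\beta)$. The semigroup $\e^{t\A_2}$ is exponentially stable if and only if $q\ge1$. If $q<1$, then $\A_2$ satisfies \eqref{order} with $\mu=1/(2-q)$ and $\rho=1-\mu$. If moreover \eqref{H2} holds at each endpoint $p$ with $q_p=q$, then $\A_2$ satisfies \eqref{exact} with
\[
K=\frac1{\gamma_1(\mu)}\max\big\{L_p\,d_p^{\,\mu}:\ p\in\{\alpha,\beta\},\ q_p=q\big\}.
\]
\end{thm}

To evaluate $L_\beta$, let $\kappa=\pi l_1/l_2^2$, so that $l_1k_n^2/\pi=\kappa(n-\frac14)^2$. If $\kappa$ is irrational, this sequence is equidistributed modulo $1$ by Weyl's theorem \cite{W}, and $L_\beta=L-\beta$. If $\kappa$ is rational, $(\vartheta_n)$ is periodic and the lower limit is the minimum of finitely many numbers. For example, $\kappa=16$ gives $\vartheta_n=\pi/2$ for all $n$, hence $L_\beta<L-\beta$. So the rate does not depend on the lengths, while the constant can be a discontinuous function of them.

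\section{A frequency domain criterion and estimates at the interfaces}\label{s3}
\subsection{The criterion}
Hypothesis (i) below is a condition of Hautus type; see \cite{CPSST} for the use of such conditions in non-uniform stability. The proof combines the usual Plancherel argument, as in \cite{BT,HS}, with the kernel of the Post--Widder inversion formula.

\begin{pro}\label{crit}
Let $\A$ generate a contraction semigroup on a Hilbert space, with $i\R$ in its resolvent set. Put $\Delta(U)=-\re\langle\A U,U\rangle$. Let $\rho,K_+,K_->0$, and assume the following.
\begin{itemize}
\item[(i)] If $\lambda_n\in\R$, $|\lambda_n|\to\infty$, and unit vectors $U_n\in\mathcal D(\A)$ satisfy $\|(i\lambda_n-\A)U_n\|=O(|\lambda_n|^{-\rho})$, then $\liminf|\lambda_n|^\rho\Delta(U_n)\ge1/K_+$.
\item[(ii)] There are unit vectors $U_n\in\mathcal D(\A)$ and numbers $z_n$ such that $\re z_n\to+\infty$, $\re z_{n+1}/\re z_n\to1$, $\im z_n\ge0$, and
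\[
\limsup|z_n|^\rho\im z_n\le1/K_-,\qquad \|(iz_n-\A)U_n\|=o(|z_n|^{-\rho}).
\]
\end{itemize}
Then $K_-\le\limsup_{|\lambda|\to\infty}|\lambda|^{-\rho}\|(i\lambda-\A)^{-1}\|\le K_+$. Moreover, for each integer $j\ge1$ and $\theta=j/\rho$,
\[
(\theta K_-/\e)^\theta\le\liminf_{t\to\infty}t^\theta\|\e^{t\A}\A^{-j}\|
\le\limsup_{t\to\infty}t^\theta\|\e^{t\A}\A^{-j}\|\le(\theta K_+/\e)^\theta .
\]
\end{pro}
\begin{proof}
\emph{Step 1: the resolvent.} Fix $K>K_+$ and $R>0$. There is $\lambda_0$ such that
\begin{equation}\label{half}
\|(\sigma+i\lambda-\A)^{-1}\|\le\frac1{\sigma+|\lambda|^{-\rho}/K}
\qquad(|\lambda|\ge\lambda_0,\ 0\le\sigma\le R|\lambda|^{-\rho}).
\end{equation}
Otherwise, along a sequence with $|\lambda|\to\infty$, some unit vectors would satisfy
\[
\sigma+\Delta(U)\le\|(\sigma+i\lambda-\A)U\|<\sigma+|\lambda|^{-\rho}/K,
\]
contrary to (i). Taking $\sigma=0$ gives the upper bound for the resolvent. The lower bound follows from $\|(i\re z_n-\A)U_n\|\le\im z_n+o(|z_n|^{-\rho})$.

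\emph{Step 2: its powers.} Fix an integer $\nu>j+\theta$. For $\sigma>0$ put
\[
B=\sigma(\sigma+i\lambda-\A)^{-1},\qquad b(\sigma)=\sup_{\lambda\in\R}\|B^\nu\A^{-j}\| .
\]
We have $\|B\|\le1$ and $B\A^{-1}=(B+\sigma\A^{-1})/(\sigma+i\lambda)$. Hence
\[
\|B^\nu\A^{-j}\|\le(1+\sigma\|\A^{-1}\|)^j\,|\lambda|^{-j}\|B\|^{\nu-j}.
\]
Write $x=|\lambda|^{-\rho}/(K\sigma)$, so that $|\lambda|^{-j}=(K\sigma x)^\theta$. If $|\lambda|\ge\lambda_0$ and $x\ge1/(KR)$, then $\|B\|\le(1+x)^{-1}$ by \eqref{half}. If $x<1/(KR)$, then $|\lambda|^{-j}\le(\sigma/R)^\theta$. If $|\lambda|\le\lambda_0$, then $\|B^\nu\|=O(\sigma^\nu)=o(\sigma^\theta)$ as $\sigma\to0$. Since $R$ and $K>K_+$ are arbitrary,
\begin{equation}\label{pow}
\limsup_{\sigma\to0}\sigma^{-\theta}b(\sigma)\le K_+^\theta\sup_{x>0}x^\theta(1+x)^{j-\nu}.
\end{equation}

\emph{Step 3: the upper bound.} Take $\sigma=\nu/t$ and $\eta=\nu^{-1/4}$. The probability density $a(s)=\sigma^\nu s_+^{\nu-1}\e^{-\sigma s}/(\nu-1)!$ has mean $t$ and standard deviation $\eta^2t$. The Fourier transform of $a(s)\e^{s\A}\A^{-j}$ is $B^\nu\A^{-j}$. For a unit vector $U$, the convolution of this kernel with $\mathbf 1_{[0,\eta t]}(s)\e^{s\A}U$ is
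\[
\psi(s)=\Big(\int_0^{\eta t}a(s-s')\ud s'\Big)\e^{s\A}\A^{-j}U\qquad(s\ge0).
\]
Plancherel's theorem gives $\|\psi\|_{L^2}\le b(\sigma)\sqrt{\eta t}$. The norm of an orbit is nonincreasing, so
\[
\eta t\,b(\sigma)\ge\int_t^{(1+\eta)t}\|\psi(s)\|\ud s
\ge\|\e^{(1+\eta)t\A}\A^{-j}U\|\int a(s)(\eta t-|s-t|)_+\ud s .
\]
The last integral is at least $\eta t-\eta^2t$. Therefore
\[
(1-\eta)\|\e^{(1+\eta)t\A}\A^{-j}\|\le b(\nu/t).
\]
Let $t\to\infty$ and use \eqref{pow}, then let $\nu\to\infty$. Since $\sup_x(\nu x)^\theta(1+x)^{j-\nu}\to(\theta/\e)^\theta$, the upper bound follows.

\emph{Step 4: the lower bound.} By (ii) we can choose $n=n(t)$ so that $t|z_n|^{-\rho}\to\theta K_-$. Drop the index and put $F=(iz-\A)U$. Duhamel's formula gives
\[
\|\e^{t\A}U\|\ge\e^{-t\im z}-t\|F\|\ge\e^{-\theta}-o(1).
\]
Also $\A^{-j}U=(iz)^{-j}U+\sum_{s=1}^j(iz)^{s-j-1}\A^{-s}F$. By Step 3, the image of the sum under $\e^{t\A}$ is $O(|z|^{-j-1})$. Since $|z|^{-j}\sim(\theta K_-/t)^\theta$, the proof is complete.
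\end{proof}

Our operators commute with complex conjugation, so it suffices to check (i) for $\lambda_n\to+\infty$.

\subsection{Estimates in the viscoelastic segment}
From now on $\lambda$ is large and positive. The constants $c,C$ in our lemmas depend only on $D$ and the lengths. The symbol $o(\cdot)$ refers to an arbitrary sequence of solutions with $\lambda\to\infty$, whose index we omit.

In this subsection $m$ has its value on the damped part, $k=\lambda^{1/m}$, and $(v,N)$ is any $H^m$ solution of \eqref{res} on an interval $I$ with $(\alpha,\beta)\subset I\subset(0,l)$. We use $u^{(m)}$ as a name for $N-Dv^{(m)}$, and put $\Delta=\int D|v^{(m)}|^2$ and $G=|\varphi|+|g|$. Let $Q>0$ satisfy
\[
\Delta+\|\varphi\|_{L^2(I)}^2+\|g\|_{L^2(I)}^2\le Q .
\]
The second equation of \eqref{res} gives
\begin{equation}\label{weight}
\int_\alpha^\beta\frac{\lambda^2D}{1+\lambda^2D^2}|N|^2\ud x\le2\Delta+\lambda^{-1}\|\varphi\|^2\le2Q .
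\end{equation}
For $h>0$, set $x=\beta-h\xi$, $w(\xi)=N(x)$ and $y(\xi)=\lambda h^mv(x)$. Then \eqref{res} becomes
\begin{equation}\label{scaled}
\begin{gathered}
w^{(m)}=-iy+h^mg,\qquad y^{(m)}=(-1)^mW(w-\psi),\\
W=\frac1{\widetilde D-i\varepsilon},\qquad \widetilde D=\frac{D}{\lambda h^{2m}},\qquad
\varepsilon=(kh)^{-2m},\qquad \psi=\frac{\varphi}{i\lambda}.
\end{gathered}
\end{equation}

We shall use the following elementary inequality. Suppose that $w^{(m)}=-iy+g_1$ and $|y^{(m)}|\le C_0|w|+|g_2|$ on a unit interval $J$, and let $J'$ be either half of $J$. Then
\begin{equation}\label{cell}
\max_{0\le s<m}\sup_J\big(|w^{(s)}|+|y^{(s)}|\big)\le C\big(\|w\|_{L^2(J')}+\|g_1\|_{L^2(J)}+\|g_2\|_{L^2(J)}\big),
\end{equation}
where $C$ depends only on $C_0$. Indeed, on $J'$ the function $y$ is a polynomial $y_0$ of degree less than $m$, plus a remainder controlled by the right side. Testing the equation for $w$ against $\chi\bar y_0$, with $\chi\ge0$ a fixed bump function in $J'$, controls $y_0$. This bounds $w$ and $y$ in $H^m(J')$, and Gronwall's lemma extends the bound to $J$.

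For $h=1/k$ we have $|W|\le1$. Summing the square of \eqref{cell} over intervals of length $1/k$ gives
\begin{equation}\label{energy}
\int_I\big(|v|^2+|u^{(m)}|^2\big)\le C\int_I|N|^2+CQ .
\end{equation}
Call $\{x\in(\alpha,\beta):|x-p|<\lambda^{-1/q_p}\}$ the \emph{weak layer} at $p$; it is empty if $q_p=0$. In $(\alpha,\beta)$ outside the weak layers we have $\lambda D\ge c$. By \eqref{weight}, that part of $(\alpha,\beta)$ contributes at most $CQ$ to $\int|N|^2$.

To each endpoint we attach the scale
\[
h_p=(d_p/\lambda)^{1/(2m-q_p)}\quad\text{if }q_p<m,\qquad h_p=1/k\quad\text{if }q_p\ge m,
\]
where we take $d_p=1$ if \eqref{H2} is not assumed at $p$. For $m=1$ the first scale is the one used in \cite{HLZ}. We state the estimates at $\beta$, and write $q,d,h$ for $q_\beta,d_\beta,h_\beta$ until the end of Section \ref{s4}. The estimates at $\alpha$ follow by reflecting $x$ and multiplying $N$ and $\varphi$ by $(-1)^m$.

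\begin{lem}\label{model}
Let $0\le q<m$ and $\mu=1/(2m-q)$. The equation
\begin{equation}\label{lim}
(-1)^m\Phi^{(2m)}+i\xi^{-q}\Phi=0\qquad(\xi>0)
\end{equation}
has a solution $\Phi\in C^{2m-1}[0,\infty)$ which decreases rapidly at infinity together with its derivatives, vanishes at $0$ if $m=2$, and satisfies
\[
\Phi^{(m-1)}(0)=1,\qquad -\Phi^{(m)}(0)=\Lambda:=\frac{\pi\mu^{2m\mu-1}\e^{i\pi\mu/2}}{\sin(\pi\mu)\Gamma(m\mu)^2}.
\]
Moreover $\int_0^\infty\xi^{-q}|\Phi|^2\ud\xi=\im\Lambda=\gamma_m(\mu)$.
\end{lem}
\begin{proof}
For $m=1$, take a multiple of $\sqrt\xi\,\mathrm K_\mu(2\mu\e^{i\pi/4}\xi^{1/(2\mu)})$, where $\mathrm K_\mu$ is the modified Bessel function. Its expansion at $0$ gives
$-\Phi'(0)/\Phi(0)=(i\mu^2)^\mu\Gamma(1-\mu)/\Gamma(1+\mu)=\Lambda$.

For $m=2$ we have $\frac14\le\mu<\frac12$. Consider
\[
\Phi_0(\xi)=\frac1{2\pi i}\int_{\re s=0}H(s)(i\mu^4\xi^{1/\mu})^s\ud s,\qquad
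H(s)=\frac{\Gamma(\mu-s)\Gamma(2\mu-s)\Gamma(3\mu-s)}{\Gamma(1+s)}.
\]
By Stirling's formula the integrand decays exponentially in vertical strips. It has no poles in $\re s<\mu$. The identity $H(s-1)=-s(s-\mu)(s-2\mu)(s-3\mu)H(s)$ and a shift of the contour give \eqref{lim}. Moving the contour to the left gives the rapid decrease. Moving it just to the right of the simple poles $\mu,2\mu,3\mu$ gives $\Phi_0=c_1\xi+c_2\xi^2+c_3\xi^3+O(\xi^{3+\delta})$ for some $\delta>0$. This expansion can be differentiated three times, and
\[
c_1=\frac{\Gamma(\mu)\Gamma(2\mu)}{\Gamma(1+\mu)}(i\mu^4)^\mu,\qquad
c_2=\frac{\Gamma(-\mu)\Gamma(\mu)}{\Gamma(1+2\mu)}(i\mu^4)^{2\mu}.
\]
Take $\Phi=\Phi_0/c_1$. Euler's reflection formula gives $-2c_2/c_1=\Lambda$.

In both cases, multiplying \eqref{lim} by $\bar\Phi$ yields $\Lambda=\int|\Phi^{(m)}|^2+i\int\xi^{-q}|\Phi|^2$.
\end{proof}

\begin{lem}\label{sub}
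Let $q<m$, $\mu=1/(2m-q)$ and $P=(\lambda h^{2m-1}Q)^{1/2}$. Then
\[
\sup_{[0,1]}\big(|w|+|w^{(m-1)}|+|y|\big)\le CP .
\]
If $m=2$, also $|y'(0)|\le CP+o((kh)^2)|w(0)|$, uniformly with respect to the solution.

Suppose in addition that \eqref{H2} holds at $\beta$ and, if $m=2$, that $w(0)=o(P)$. Then
\begin{equation}\label{ebc}
y(0)=-i\Lambda w^{(m-1)}(0)+o(P),
\end{equation}
and for $m=1$
\begin{equation}\label{fatou}
\int_{(\alpha+\beta)/2}^\beta D|v'|^2\ud x\ge\frac{\gamma_1(\mu)}{\lambda h}|S(\beta)|^2-o(Q).
\end{equation}
\end{lem}
\begin{proof}
Normalize $P=1$. We have $kh\to\infty$, so $\varepsilon\to0$. On every fixed interval $(0,R)$ we have $\widetilde D\asymp\xi^q$. In the variable $\xi$,
\[
\int\widetilde D|y^{(m)}|^2\le1,\qquad \|h^mg\|_{L^2}^2\le1/\lambda,\qquad \|\psi\|_{L^2}^2\le\varepsilon/\lambda .
\]
Since $|W|\le\min(C\xi^{-q},\varepsilon^{-1})$, the function $\varepsilon^{1/2}|W|$ tends to zero pointwise and is dominated by $C\xi^{-q/2}$. Consequently
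\begin{equation}\label{Wint}
\int_0^R|W|=o(\varepsilon^{-1/2}),\qquad
\Big(\int_0^R|W\psi|\Big)^2\le\frac1\lambda\int_0^R|W|=o(h^m).
\end{equation}
On $[1,2]$ the function $w=\psi+(-1)^m(\widetilde D-i\varepsilon)y^{(m)}$ is bounded in $L^2$. By \eqref{cell}, the Cauchy data of $(w,y)$ at $\xi=1$ are bounded. Taylor's formula at that point gives
\[
|w(\xi)|+|y(\xi)|\le C+C\int_\xi^1\big(|y(s)|+s^{m-1-q}|w(s)|\big)\ud s\qquad(0\le\xi\le1).
\]
As $m-1-q>-1$, Gronwall's lemma bounds $w$ and $y$, and then \eqref{scaled} bounds $w^{(m-1)}$. For $m=2$ it follows that $|y'(0)|\le C+\int_0^1|W|(|w(0)|+Cs)\ud s$. Together with \eqref{Wint}, this proves the first part.

For the second part it suffices to prove the assertions along a subsequence of any given sequence. By Gronwall's lemma on $[1,R]$, $w$ is bounded in $H^m(0,R)$ for each $R$. We may therefore assume that $w\to w_\infty$ in $C^{m-1}[0,R]$ for each $R$, and that the Cauchy data at $1$ converge. By \eqref{H2}, $W\to\xi^{-q}$. Dominated convergence in Taylor's formula for $y$, with the majorant $Cs^{m-1-q}$ near $0$, shows that $y\to iw_\infty^{(m)}$ pointwise on $[0,\infty)$ and that $w_\infty$ solves \eqref{lim}. If $m=2$, then $w_\infty(0)=0$. So in both cases $\xi^{-q}w_\infty$ is integrable at $0$, and $w_\infty\in C^{2m-1}[0,\infty)$.

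On compact subsets of $(0,\infty)$ we have $y^{(m)}\to(-1)^m\xi^{-q}w_\infty$ in $L^2$. Hence
\begin{equation}\label{lsc}
\int_0^\infty\xi^{-q}|w_\infty|^2\ud\xi\le\liminf\frac1Q\int_{(\alpha+\beta)/2}^\beta D|v^{(m)}|^2\ud x\le1 .
\end{equation}
By \eqref{cell}, the derivatives of $w_\infty$ of order less than $2m$ are $O(\xi^{q/2})$ at infinity. The bracket $\sum_{s=0}^{2m-1}(-1)^sw_\infty^{(s)}\Phi^{(2m-1-s)}$ is constant and tends to zero at infinity. Its vanishing at $0$ reads $w_\infty^{(m)}(0)=-\Lambda w_\infty^{(m-1)}(0)$, which is \eqref{ebc}. For $m=1$ it also gives $w_\infty=w_\infty(0)\Phi$, so \eqref{fatou} follows from \eqref{lsc} and Lemma \ref{model}.
\end{proof}

For the other range of exponents, put $|X|^2=\sum_{s<m}k^{-2s}(|v^{(s)}|^2+|N^{(s)}|^2)$.

\begin{lem}\label{super}
Let $q\ge m$, $n_0=\lceil k\lambda^{-1/q}\rceil$ and $\beta'=\beta-n_0/k$. Then $[\beta',\beta]$ contains the weak layer at $\beta$, and
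\[
|X(\beta')|^2+k\int_{\beta'}^\beta\lambda D|X|^2\ud x\le Ck^{1-m}Q .
\]
\end{lem}
\begin{proof}
For $1\le n\le n_0$ let $J_n=[\beta-n/k,\beta-(n-1)/k]$, let $J_n'$ be its left half, and put $a_n=\lambda(n/k)^q$. Since $k\lambda^{-1/q}\ge1$, we have $a_n\le a_{n_0}\in[1,2^q]$. By \eqref{H1}, $\lambda D\le Ca_n$ on $J_n$ and $\lambda D\ge ca_n$ on $J'_n$. By \eqref{cell},
\[
\sup_{J_n}|X|^2\le Ck\int_{J_n'}|N|^2+Ck\lambda^{-2}\int_{J_n}G^2 .
\]
The weight in \eqref{weight} is at least $c\lambda a_n$ on $J_n'$. Thus $\sum_na_n\sup_{J_n}|X|^2\le CkQ/\lambda$, which implies the claim.
\end{proof}

\section{Damping of the transversal motion}\label{s4}
In this section we verify hypothesis (i) of Proposition \ref{crit} for $\A_1$. Here $k=\sqrt\lambda$ and $\lambda h\asymp\lambda^\rho$. On a beam we use the variables
\[
X=(X_0,X_1,X_2,X_3)=(v,v'/k,iM,iM'/k),\qquad
Z_\zeta=\frac14\sum_{s=0}^3\zeta^{-s}X_s\quad(\zeta=\pm1,\pm i).
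\]
Thus $X_s=\sum_\zeta\zeta^sZ_\zeta$, and \eqref{res} becomes
\begin{equation}\label{Z}
Z_\zeta'=\zeta kZ_\zeta-\frac k{4\zeta}\,\frac{i\lambda D}{1+i\lambda D}\,X_2+O(G/k).
\end{equation}
At a point where $v'=0$,
\begin{equation}\label{slide}
Z_1-Z_{-1}=-i(Z_i-Z_{-i}),\qquad -M'=2k(Z_i-Z_{-i}).
\end{equation}
The energy flux is
\begin{equation}\label{flux}
\Pi=\re(M\bar v'-M'\bar v)=2k\big(|Z_i|^2-|Z_{-i}|^2\big)-4k\im(Z_1\bar Z_{-1}),
\end{equation}
and it satisfies
\begin{equation}\label{dflux}
\Pi'=D|v''|^2-\re(\varphi\,\overline{u''}+g\bar v).
\end{equation}

By a \emph{local solution} we mean a solution of \eqref{res} on $(0,l)$ with $v(0)=v'(0)=v'(l)=0$. It is \emph{homogeneous} if $\varphi=g=0$. Nonzero homogeneous local solutions exist for every $\lambda>0$, because three conditions are imposed on a space of dimension four. For these, $\Pi(\beta)=\Pi(l)=\Delta>0$. We put
\[
\omega=\sqrt{hQ},\qquad B=Z_i(\beta).
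\]

\begin{lem}\label{apriori}
Under \eqref{H1}, local solutions satisfy
\[
\sup_{[\beta,l]}|X|\le C\omega,\qquad Z_1(\beta)=o(\omega),\qquad \int_0^l\big(|v|^2+|u''|^2\big)\le CQ .
\]
If $q\ge2$, the first bound holds on $[\beta',l]$. If $q<2$, then
\begin{equation}\label{clamp}
kh|X_0(\beta)|\le C\omega,\qquad khX_1(\beta)=o(\omega),\qquad Z_{-i}(\beta)=-iB+o(\omega).
\end{equation}
\end{lem}
\begin{proof}
The last term of \eqref{Z} has $L^1$ norm at most $C\sqrt Q/k\le Ck^{-1/2}\omega$. On $(\beta,l)$, integrate \eqref{Z} from left to right for $\zeta=\pm i,-1$. Then bound $Z_1(l)$ by \eqref{slide}, and integrate from right to left for $\zeta=1$. This gives
\begin{equation}\label{free}
\sup_{[\beta,l]}|X|\le C|X(\beta)|+Ck^{-1/2}\omega,\qquad
|Z_1(\beta)|\le C\e^{-kl_1}|X(\beta)|+Ck^{-1/2}\omega .
\end{equation}

Let $q<2$. Then $P=kh\omega$ and
\[
X(\beta)=\Big(\frac{y(0)}{(kh)^2},\,-\frac{y'(0)}{(kh)^3},\,iw(0),\,-\frac{iw'(0)}{kh}\Big).
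\]
At $\beta$, Lemma \ref{sub} gives $|X_3|+kh|X_0|\le C\omega$ and $kh|X_1|\le o(1)(\omega+|X_2|)$. Since $X_2=4Z_1-X_0-X_1-X_3$, absorption in \eqref{free} yields $|X(\beta)|\le C\omega$. The last relation of \eqref{clamp} follows from
\[
X_0+X_1=2Z_1+(1+i)Z_i+(1-i)Z_{-i}.
\]
The weak layer has width at most $1/k$, and $|M'|\le CP/h=Ck\omega$ there. So $|M|\le C\omega$ in that layer.

Let $q\ge2$, so that $\omega^2=Q/k$. We repeat the integrations on $[\beta',l]$. In the direction of integration, the derivative of $|Z_\zeta|^2$ is at most $Ck\lambda D|X|^2+Ck^{-1}G|Z_\zeta|$. Lemma \ref{super} therefore gives $|Z_\zeta|\le C\omega$, first for $\zeta=\pm i,-1$, and then for $\zeta=1$.

In both cases \eqref{free} gives $Z_1(\beta)=o(\omega)$, and $|M|^2\le CQ$ on $(\beta,l)$ and in the weak layer at $\beta$. The only boundary condition used was $v'(l)=0$. By reflection, $|M|^2\le CQ$ also on $(0,\alpha)$ and in the weak layer at $\alpha$. Now apply \eqref{energy}.
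\end{proof}

\begin{lem}\label{refl}
Assume also \eqref{H2} at $\beta$. Put $r=-i$ if $q<2$, $r=r(d)$ if $q=2$, and $r=0$ if $q>2$. With $K$ as in Theorem \ref{T1}, local solutions satisfy
\[
Z_{-i}(\beta)=rB+o(\omega),\qquad
\Pi(\beta)=\frac{l_2}{K\lambda^\rho}\big(2k(1+|r|)|B|\big)^2+o(Q).
\]
\end{lem}
\begin{proof}
\emph{The case $q<2$.} The first relation is part of \eqref{clamp}. Since $X_3=X_1-2i(Z_i-Z_{-i})$, it gives $|X_3(\beta)|^2=8|B|^2+o(\omega^2)$. Lemma \ref{apriori} also gives $w(0)=o(P)$ and $w(0)\bar y'(0)=o(P^2)$. By \eqref{ebc},
\[
\Pi(\beta)=\frac{\re(w'\bar y-w\bar y')(0)}{\lambda h^3}
=\frac{\gamma_2(\mu)}h|X_3(\beta)|^2+o(Q)=\frac{8\gamma_2(\mu)}h|B|^2+o(Q).
\]
This is the claim, because $h=(d/\lambda)^\mu$.

For $q\ge2$ it suffices to prove the first relation. Indeed, \eqref{flux} then gives $\Pi(\beta)=2k(1-|r|^2)|B|^2+o(Q)$, which is the second. We normalize $\omega=1$, that is, $Q=k$, and pass to subsequences when needed.

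\emph{The case $q=2$.} Let $\mathcal S$ be the space of functions which satisfy the first line of \eqref{scat} and are bounded on $(-\infty,0)$. Such a function equals $c_1\e^{-i\xi}+c_2\e^{i\xi}+c_3\e^\xi$ for $\xi\le0$. Put $y=iw''$ and $\Pi_0=\re(w'\bar y-w\bar y')$. Then
\[
\Pi_0(0)=2(|c_1|^2-|c_2|^2),\qquad \Pi_0'=-\frac{d\xi^2}{1+d^2\xi^4}|w|^2\quad(\xi>0).
\]
Rescale $[R,R+\sqrt R]$ to unit length and apply \eqref{cell}. This gives
\[
|w^{(s)}(R)|^2\le CR^{-s-1/2}\int_R^{R+\sqrt R}|w|^2\qquad(0\le s\le3,\ R\ge1).
\]
Hence $|\Pi_0(R)|\le CR^{-2}\int_R^{R+\sqrt R}|w|^2\to0$ as $R\to\infty$. It follows that $|c_1|>|c_2|$ for every nonzero element of $\mathcal S$. In particular $\dim\mathcal S\le1$.

Now consider \eqref{scaled} for a sequence of local solutions. The Cauchy data at $0$ are bounded, the source terms tend to zero in $L^2$, and $W\to(d\xi_+^2-i)^{-1}$ boundedly. So a subsequence converges locally, with its Cauchy data, to a solution of the equation in \eqref{scat}. The limit belongs to $\mathcal S$, by \eqref{weight} and because $Z_1(\beta)\to0$. For homogeneous local solutions with $\Delta=Q=k$, the limit has $\Pi_0(0)=1$. Thus $\dim\mathcal S=1$, and $r(d)=c_2/c_1$ is well defined, with $|r(d)|<1$. For a general sequence, $Z_i(\beta)\to-ic_1$ and $Z_{-i}(\beta)\to-ic_2$, which proves the claim.

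\emph{The case $q>2$.} Put $x=\beta-\eta s$ with $\eta=k^{-3/(q+1)}$. Then $k\eta\to\infty$ and $\eta=o(\lambda^{-1/q})$. On each fixed interval $0\le s\le R$, Lemma \ref{apriori} gives $|X|\le C$ for large $\lambda$, with $C$ independent of $R$. Moreover $\lambda D\to0$ and $k\eta\lambda D\to ds^q$ there. So \eqref{Z} reads
\[
\partial_sZ_\zeta=-\zeta k\eta Z_\zeta+\frac{id}{4\zeta}s^q(Z_1+Z_{-1}-Z_i-Z_{-i})+o(1)\quad\text{in }L^1(0,R).
\]
Integration in the direction of decay gives $\|Z_{\pm1}\|_{L^1(0,R)}=O(1/(k\eta))$. The functions $a_\pm=\e^{\pm ik\eta s}Z_{\pm i}$ therefore satisfy
\[
\partial_sa_\pm=\mp\frac d4s^q\big(a_\pm+\e^{\pm2ik\eta s}a_\mp\big)+o(1)\quad\text{in }L^1(0,R).
\]
By the Arzel\`a--Ascoli theorem they converge locally uniformly along a subsequence. By the Riemann--Lebesgue lemma, the limit $a$ of $a_-$ solves $a'=\frac d4s^qa$. It is bounded on $[0,\infty)$, so it vanishes. Hence $Z_{-i}(\beta)\to0$.
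\end{proof}

We can now check (i). Let $\|U\|=1$ and $F=(i\lambda-\A_1)U=O(\lambda^{-\rho})$, and take $Q=\Delta+\|F\|^2$. Since $\Delta=\re\langle F,U\rangle$, we have $Q=O(\lambda^{-\rho})$ and $k\omega=O(1)$. By Lemma \ref{apriori}, both $v(l)$ and the energy of the beam tend to zero. On an undamped string,
\begin{equation}\label{dal}
(v\pm S)'=\pm i\lambda(v\pm S)+O(G),
\end{equation}
so $|v|^2+|S|^2$ is constant up to $o(1)$. It follows that $l_2|S(l)|^2\to1$. On the other hand, the condition $S(l)=-M'(l)$, \eqref{slide} and \eqref{Z} give
\[
|S(l)|\le2k\big(|B|+|Z_{-i}(\beta)|\big)+o(1)\le C(\lambda^\rho Q)^{1/2}+o(1).
\]
As $\lambda^\rho\|F\|^2\to0$, this proves (i) with some finite $K_+$.

Under \eqref{H2} at $\beta$ we obtain the precise value. By \eqref{dflux} and Lemma \ref{apriori},
\[
\Delta=\Pi(\beta)+O(\|F\|\sqrt Q)=\Pi(\beta)+o(\lambda^{-\rho}).
\]
Lemma \ref{refl} then gives $\lambda^\rho\Delta\ge l_2|S(l)|^2/K-o(1)$. Thus (i) holds with $K_+=K$.

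\section{Damping of the longitudinal motion}\label{s5}
We turn to $\A_2$. In this section $q=\min(q_\alpha,q_\beta)$.

\begin{lem}\label{string}
Under \eqref{H1}, solutions of \eqref{res} on $(\alpha,\beta)$ with $m=1$ satisfy, for $p=\alpha,\beta$,
\[
|S(p)|^2\le C\lambda h_pQ,\qquad |v(p)|^2\le\frac{CQ}{\lambda h_p},\qquad
\int_\alpha^\beta\big(|S|^2+|v|^2+|u'|^2\big)\le CQ .
\]
\end{lem}
\begin{proof}
If $q_p<1$, the bounds at $p$ are those of Lemma \ref{sub}. That lemma also gives $|S|^2\le C\lambda h_pQ$ in the weak layer, whose width is at most $1/\lambda$. If $q_p\ge1$, then $\lambda h_p=1$, and $|X|^2=|v|^2+|S|^2$ satisfies
\[
\big|(|X|^2)'\big|\le C\lambda^2D|X|^2+CG|X| .
\]
By Lemma \ref{super}, $|X|^2\le CQ$ in the closure of the weak layer. In both cases \eqref{weight} and \eqref{energy} give the integral bound.
\end{proof}

The next lemma explains the effective lengths in Theorem \ref{T2}.

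\begin{lem}\label{length}
If $\lambda\to\infty$, $\|U\|=1$ and $F=(i\lambda-\A_2)U\to0$, then
\[
1\le L_\alpha|S(\alpha)|^2+L_\beta|S(\beta)|^2+o(1).
\]
\end{lem}
\begin{proof}
Here $Q=\Delta+\|F\|^2\to0$. By Lemma \ref{string}, $v(\alpha)$, $v(\beta)$ and the energy in $(\alpha,\beta)$ tend to zero. By \eqref{dal}, the intervals $(0,\alpha)$ and $(\beta,l)$ contribute $\alpha|S(\alpha)|^2+o(1)$ and $l_1|S(\beta)|^2+o(1)$ to $\|U\|^2$. In particular $S(\beta)$ is bounded, and
\begin{equation}\label{atl}
S(l)=S(\beta)\cos(\lambda l_1)+o(1),\qquad v(l)=iS(\beta)\sin(\lambda l_1)+o(1).
\end{equation}

On the beam $(l,L)$ we use \eqref{Z} with $k=\sqrt\lambda$ and $D=0$. The source term is $o(1/k)$ in $L^1$, and \eqref{cell} gives $|X|\le C\sqrt k$. Hence $Z_1(l)$ and $Z_{-1}(L)$ are $o(1/k)$. The conditions $X_0(L)=X_1(L)=0$ now give $Z_{-i}(L)=iZ_i(L)+o(1/k)$. So there is a number $a$ such that, uniformly on $[l,L]$,
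\[
Z_{\pm i}(x)=\frac a2\,\e^{\mp i(k(L-x)+\pi/4)}+o(1/k).
\]
Put $\theta=kl_2+\pi/4$. Since $S(l)=-M'(l)$ is bounded, \eqref{slide} gives $Z_{-1}(l)=O(1/k)$ and
\begin{equation}\label{atl2}
S(l)=-2ika\sin\theta+o(1),\qquad v(l)=a\cos\theta+O(1/k).
\end{equation}
Thus $|a|=|v(l)|+o(1)$ is bounded, and $Z_{\pm1}\to0$ in $L^2(l,L)$. Since
\[
|v|^2+|M|^2=2|Z_1+Z_{-1}|^2+2|Z_i+Z_{-i}|^2,
\]
the beam contributes $l_2|v(l)|^2+o(1)$ to $\|U\|^2$. It remains to prove that
\begin{equation}\label{goal}
|v(l)|^2\le\frac{|S(\beta)|^2}{1+s_*^2}+o(1).
\end{equation}

It suffices to consider subsequences on which $|v(l)|$ is bounded away from zero. Then $s=\cot(\lambda l_1)$ is bounded, by \eqref{atl}. By \eqref{atl2}, $\sin\theta=O(1/k)$, so there are integers $n\to\infty$ with $\theta-n\pi=l_2(k-k_n)=O(1/k)$. Computing $iS(l)/v(l)$ from \eqref{atl} and from \eqref{atl2}, we find
\[
s=2k\tan\theta+o(1)=l_2(\lambda-k_n^2)+o(1).
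\]
Since $\lambda l_1\equiv\frac\pi2-\arctan s$ modulo $\pi$, this gives $\Theta(s)\equiv\vartheta_n+o(1)$ modulo $\pi$. Therefore $|\Theta(s)|\ge|\vartheta_n|-o(1)$, and $|s|\ge s_*-o(1)$. As $\sin^2(\lambda l_1)=1/(1+s^2)$, \eqref{goal} follows from \eqref{atl}.
\end{proof}

Suppose that $q\ge1$. If the resolvent were unbounded on $i\R$, there would be a sequence as in Lemma \ref{length}. But Lemma \ref{string} would give $S(\alpha),S(\beta)\to0$, a contradiction. By the Gearhart--Pr\"uss theorem \cite{P}, a contraction semigroup on a Hilbert space whose resolvent exists and is bounded on $i\R$ is exponentially stable. So $\e^{t\A_2}$ is exponentially stable.

Suppose that $q<1$, and take a sequence as in (i). Then $Q=\Delta+\|F\|^2=O(\lambda^{-\rho})$. If $q_p>q$, then $\lambda h_p=o(\lambda^\rho)$, so $S(p)\to0$. If $q_p=q$, then $\lambda h_p=d_p^{\,\mu}\lambda^\rho$. Lemmas \ref{string} and \ref{length} give $1\le C\lambda^\rho\Delta+o(1)$, which is (i) with a finite $K_+$. If \eqref{H2} holds at each endpoint with $q_p=q$, we add the inequalities \eqref{fatou} for these endpoints and obtain
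\[
\lambda^\rho\Delta\ge\gamma_1(\mu)\sum_{q_p=q}d_p^{-\mu}|S(p)|^2-o(1)
\ge\frac1K\sum_{q_p=q}L_p|S(p)|^2-o(1)\ge\frac1K-o(1).
\]
Thus (i) holds with $K_+=K$.

\section{Optimality and lack of exponential stability}\label{s6}
It remains to verify hypothesis (ii) of Proposition \ref{crit}: with some $K_->0$ under \eqref{H1}, and with $K_-=K$ when \eqref{H2} holds as in the theorems. We shall join a solution at a real frequency $\lambda$ in the damped part to a solution at a nearby complex frequency $z$ in the rest. The following lemma allows us to construct only $v$ and $N$.

\begin{lem}\label{pair}
Let $v\in V$, and let $N$ satisfy $S\in H^1$, $M\in H^2$ and $S(l)+M'(l)=0$. For $z\in\mathbb C$ define the residuals
\[
\varphi_z=iz(N-Dv^{(m)})-v^{(m)},\qquad g_z=izv+(-1)^mN^{(m)} .
\]
Then there is $U=(u,v)\in\mathcal D(\A)$ with $\|(iz-\A)U\|\le\|\varphi_z\|_{L^2}+\|g_z\|_{L^2}$.
\end{lem}
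\begin{proof}
Let $\mathcal P$ be the orthogonal projection of $L^2(0,L)$ onto the closed subspace $\{\phi^{(m)}:\phi\in V\}$. Define $u\in V$ by $u^{(m)}=\mathcal P(N-Dv^{(m)})$. The function $N_0=N-u^{(m)}-Dv^{(m)}$ is orthogonal to this subspace. Integration by parts shows that $N_0^{(m)}=0$ on both parts and that $N_0$ satisfies the transmission condition. Hence $U\in\mathcal D(\A)$, and $(iz-\A)U=(f,g_z)$ with $f^{(m)}=\mathcal P\varphi_z$.
\end{proof}

In each construction below, $v$ is a sine wave of amplitude $1+o(1)$ on an undamped piece of string. So $\|U\|\ge c$, and it suffices to obtain residuals of size $o(\lambda^{-\rho})$.

\subsection{The case of the damped wave equation}
Let $q=\min(q_\alpha,q_\beta)<1$. Choose an endpoint $p$ with $q_p=q$; under \eqref{H2}, choose one at which the maximum defining $K$ is attained.

Homogeneous solutions of \eqref{res} on $(\alpha,\beta)$ satisfy $(\re S\bar v)'=D|v'|^2$. Hence such a solution vanishes if $S(\alpha)=S(\beta)=0$. So there is exactly one with $S(p)=1$ and $S=0$ at the other endpoint. Put $Y=-v(\alpha)$ if $p=\alpha$, and $Y=v(\beta)$ if $p=\beta$. We may take $Q=\Delta=\re Y$. Lemma \ref{string} gives $1\le C\lambda^\rho Q$ and $Q^2\le|Y|^2\le C\lambda^{-\rho}Q$. Therefore $\re Y\asymp|Y|\asymp\lambda^{-\rho}$. With $\eta=\eta(\lambda)=\arctan(iY)$, this and \eqref{ebc} give
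\begin{equation}\label{eta}
\im\eta\asymp|\eta|\asymp\lambda^{-\rho},\qquad\text{and}\qquad
\im\eta\sim\gamma_1(\mu)d_p^{-\mu}\lambda^{-\rho}\quad\text{under \eqref{H2}}.
\end{equation}

This solution is negligible inside $(\alpha,\beta)$. Indeed, $-S''+bS=0$ with $b=-\lambda^2/(1+i\lambda D)$. On each compact subinterval, $\re b$ is bounded and $\im b/\lambda$ is bounded below by a positive constant. Multiply the equation by $\chi^2\bar S$, where $\chi\in C_c^\infty(\alpha,\beta)$ is real, and add the real and imaginary parts. This gives
\[
\|\chi S'\|^2+\lambda\|\chi S\|^2\le C_\chi\|\chi'S\|^2 .
\]
By iteration, $S$ and $v=S'/(i\lambda)$ decay faster than every power of $\lambda$ in $L^2_{\rm loc}(\alpha,\beta)$.

Multiply $(v,S)$ by a fixed smooth function equal to $1$ near $p$ and to $0$ near the other endpoint, and extend it by zero beyond that endpoint. If $z-\lambda=O(\lambda^{-\rho})$, then by Lemma \ref{string} the residuals on $(\alpha,\beta)$ are
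\[
O(|z-\lambda|\sqrt Q)+O(\lambda^{-1})=o(\lambda^{-\rho}).
\]
We now extend the pair beyond $p$ with zero residuals.

If $p=\alpha$, take $\lambda=n\pi/\alpha$ and $z=\lambda+\eta/\alpha$. On $(0,\alpha)$ put
\[
S=\frac{\cos zx}{\cos z\alpha},\qquad v=\frac{i\sin zx}{\cos z\alpha}.
\]
Then $v(0)=0$, $S(\alpha)=1$ and $v(\alpha)=i\tan\eta=-Y$. By \eqref{eta}, (ii) holds as required.

If $p=\beta$, put on $(\beta,l)$
\[
S=\frac{\cos(z(x-\beta)-\eta)}{\cos\eta},\qquad v=\frac{i\sin(z(x-\beta)-\eta)}{\cos\eta},
\]
so that $S(\beta)=1$ and $v(\beta)=Y$. Write $z=k_n^2+s/l_2$ and $\tau=l_2\sqrt z$, where $n$ is large and $s$ lies in a bounded subset of $\mathbb C$. On the beam we solve $v''''=z^2v$ with $v(L)=v'(L)=v'(l)=0$ and with the given value $v(l)$, and we set $M=v''/(iz)$. The solution is a combination of $\cosh-\cos$ and $\sinh-\sin$ evaluated at $\sqrt z(L-x)$. A direct computation gives
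\[
-M'(l)=-i\Psi_n(s)v(l),\qquad
\Psi_n(s)=\sqrt z\,\frac{\sin\tau+\tanh\tau\cos\tau}{\cos\tau-1/\cosh\tau}.
\]
The function $\Psi_n$ is holomorphic, and real for real $s$. Since $\tau=(n-\frac14)\pi+s/(2k_n)+O(k_n^{-3})$, we have $\Psi_n(s)\to s$ locally uniformly. The transmission condition holds if $\cot(zl_1-\eta)=\Psi_n(s)$, and hence if
\begin{equation}\label{match}
\Theta_n(s):=\arctan\Psi_n(s)+l_1s/l_2=\vartheta_n+\eta .
\end{equation}

There is an increasing sequence of integers $n$, with ratios of consecutive terms tending to $1$, along which $|\vartheta_n|\to\Theta(s_*)$. If $\kappa$ is rational, an arithmetic progression will do. If $\kappa$ is irrational, equidistribution shows that for every $\delta>0$ and all large $R$, some $n\in[R,(1+\delta)R]$ has $|\vartheta_n|<\delta$; we then let $\delta$ decrease slowly. We keep only such indices.

The functions $\Theta_n$ converge uniformly to $\Theta$ in a complex neighbourhood of each compact real interval, and $\Theta'>0$ on $\R$. So there is a bounded real sequence $s_n$ with $\Theta_n(s_n)=\vartheta_n$, and $|s_n|\to s_*$. Take $\lambda=k_n^2+s_n/l_2$ and $\eta=\eta(\lambda)$. By the inverse function theorem, whose bounds are uniform in $n$ here, \eqref{match} has a solution $s=s_n+\eta/\Theta_n'(s_n)+O(|\eta|^2)$. Since $l_2\Theta'(\pm s_*)=L_\beta$, this means that
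\[
z=\lambda+\frac{\eta}{L_\beta}+o(|\eta|).
\]
Again \eqref{eta} gives (ii), with $K_-=K$ under \eqref{H2}. Together with Section \ref{s5} and Proposition \ref{crit}, this proves Theorem \ref{T2}.\qed

\subsection{The case of the damped beam equation}
We return to the notation of Section \ref{s4}, with $q=q_\beta$. A nonzero homogeneous local solution has $\Pi(l)>0$, so we can normalize it by $-M'(l)=1$. Put $Y=v(l)$ and
\[
Q=\Delta=\Pi(\beta)=\re Y .
\]
By Lemma \ref{apriori}, $|Y|^2\le ChQ\le Ch|Y|$, so $|Y|\le Ch\to0$. By \eqref{Z} and \eqref{slide},
\begin{equation}\label{one}
1=2k\big(B\e^{ikl_1}-Z_{-i}(\beta)\e^{-ikl_1}\big).
\end{equation}
Thus $k\omega\ge c$, that is, $Q\ge c\lambda^{-\rho}$. If $q\ge2$, we also have $Q\le|Y|\le C/k$, so $Q\asymp\lambda^{-\rho}$. If $q<2$, then \eqref{clamp} gives, at $\beta$,
\[
\frac{\omega^2}h=\Pi\le k(|X_0|+|X_1|)|X|\le\frac{C\omega}h|X|,\qquad |X|\le C|B|+o(\omega).
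\]
Hence $|B|\asymp\omega$ in that case.

We take $\lambda$ of the form $n\pi/l_2$. If $q\ge2$ and \eqref{H2} is not assumed, we use all large $n$. Otherwise $Z_{-i}(\beta)=rB+o(\omega)$, by \eqref{clamp} or Lemma \ref{refl}, and we select $n$ so that
\[
r\e^{-2ikl_1}\to-|r| .
\]
To do so, fix $\theta_0$ with $r\e^{-i\theta_0}=-|r|$. For $\nu=1,2,\dots$, let $n$ be an integer nearest to $l_2(\theta_0+2\pi\nu)^2/(4\pi l_1^2)$. Then $2kl_1=\theta_0+2\pi\nu+O(1/\nu)$, and the ratios of consecutive frequencies tend to $1$. Along this sequence \eqref{one} becomes
\[
1=2k(1+|r|)|B|+o(k\omega).
\]
For $q<2$ this shows that $k\omega\asymp1$. So in all cases, using Lemma \ref{refl} for the second statement,
\begin{equation}\label{ReY}
\re Y\asymp\lambda^{-\rho},\qquad\text{and}\qquad
\re Y\sim\frac{l_2}{K\lambda^\rho}\quad\text{under \eqref{H2}}.
\end{equation}

Let $\eta=\arctan(iY)$ and $z=\lambda+\eta/l_2$. Since $Y\to0$,
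\[
l_2\im z=\frac14\log\Big(1+\frac{4\re Y}{|1-Y|^2}\Big)\sim\re Y .
\]
On the string put
\[
S=\frac{\cos z(L-x)}{\cos zl_2},\qquad v=-\frac{i\sin z(L-x)}{\cos zl_2}.
\]
Then $v(L)=0$, $S(l)=1$ and $v(l)=-i\tan\eta=Y$, so Lemma \ref{pair} applies. The residuals vanish on the string. On the beam they equal $i(z-\lambda)(M-Dv'')$ and $i(z-\lambda)v$. By Lemma \ref{apriori}, their norms are at most
\[
C|Y|\sqrt Q\le C\sqrt h\,Q=o(\lambda^{-\rho}).
\]
By \eqref{ReY}, (ii) holds with some $K_->0$, and with $K_-=K$ under \eqref{H2}. Together with Section \ref{s4} and Proposition \ref{crit}, this proves Theorem \ref{T1}.\qed

\end{document}
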